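# A Random Matrix Approach to Node Differential Privacy: Spectral Embeddings at the Optimal Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection and influence ranking in social networks rely on the top eigenvectors of the adjacency matrix. Existing private algorithms that approximate these eigenvectors on general graphs protect a single friendship. Protecting a person, with all of their friendships, requires *node* differential privacy.

In this paper we determine the eigengap that node privacy requires. The curator publishes a thin node private matrix, and each user computes their own row of the spectral embedding from this matrix and their own friend list. Alternatively, the curator delivers each row to its owner under joint differential privacy. For every graph of maximum degree $\Delta$, an eigengap of $\tilde O(\Delta^{3/4}/\sqrt\epsilon)$ suffices to recover a distance-preserving random projection of the top $k$ eigenvectors to constant relative error. The bound needs no incoherence or random graph assumption. It is independent of $k$ and depends only polylogarithmically on the number of users. We prove that it is optimal up to logarithmic factors for both forms of access, already for $k=1$. The key idea is to pass a random projection through a spectral filter whose matrix products are perturbed separately at each order of magnitude.

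## 1 Introduction

### 1.1 Background and Motivation

Spectral analysis represents each of the $n$ users of a social network by a row of the matrix $U\in\mathbb R^{n\times k}$ of top eigenvectors of the adjacency matrix $A$. Ahmed, Jin and Liu [1] proposed to support such analysis by publishing $AP+Q$, where $P$ is a random projection and $Q$ is Gaussian noise. They wanted a compact publication that preserves the top eigenvectors and hides whether an individual is present. Their privacy theorem, however, covers a change in one entry of $A$, while an individual owns a whole row and column.

There is an obstacle to closing this gap. A public and accurate row $U_v$ reveals the community of user $v$, which node privacy must hide [17, 21]. A detail of [1] suggests a way around it. Their centrality algorithm multiplies the published eigenvectors by the *true* matrix $A$. An outside analyst cannot do this, but user $i$ can compute row $i$ of the product, because it involves only the friend list of $i$.

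### 1.2 Problem Statement

We want every user to obtain their own row of the spectral embedding while everyone else keeps node privacy. We consider two forms of access.

- **Decoded embedding.** The curator publishes a node private object $B$. Each user computes a row from $B$ and their own friend list.
- **Delivered embedding.** The curator sends each user a row. For every $v$, all rows other than that of $v$, taken together, must be private with respect to the edges of $v$.

The question is how large the eigengap must be. Rewiring one user changes a graph of maximum degree $\Delta$ by at most $2\sqrt\Delta$ in spectral norm, so a natural guess is $\sqrt\Delta/\epsilon$. We show that the answer is $\Delta^{3/4}/\sqrt\epsilon$.

### 1.3 Limitations of Prior Art

The guarantee in [1] needs an eigengap of order at least $\sqrt n$, even for edge privacy. Later edge private methods need a gap that depends on the coherence of the matrix and is at least of order $1/\epsilon$ [10, 11, 12]. Fan et al. [13] obtain spectral error $\tilde O((n\Delta)^{1/4}/\sqrt\epsilon)$ without incoherence. Passing to node privacy by group privacy replaces $\epsilon$ with $\epsilon/\Delta$. All these bounds then reach $\Delta\ge\|A\|$ and become vacuous.

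Node private community detection has been analyzed for stochastic block models with public labels, where consistency requires $\epsilon\to\infty$ [17, 18, 19]. One can also perturb each product $Ax$ with noise of size $\sqrt\Delta\|x\|_\infty/\epsilon$ per coordinate [20]. This noise swamps any vector that is concentrated on a small part of a large network.

### 1.4 Proposed Approach

Our approach has three parts.

First, we split a vector into levels by magnitude, multiply each level with its own noise, and discard results below the noise. A level with $t$ entries of size one has a product of $\ell_1$ norm at most $\Delta t$. Thresholding at $\sqrt\Delta/\epsilon$ therefore leaves squared error about $t\Delta^{3/2}/\epsilon$. This gives the exponent $3/4$.

Second, a sharp spectral filter needs many products, and paying equally for each would spoil that exponent. We use nested linear solvers in which most products are coarse and consume little privacy.

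Third, we filter a random projection instead of computing eigenvectors one at a time, which removes the dependence on $k$. The random start has norm $\sqrt n$ and the signal has norm $\sqrt k$, so a small relative error per product would not be enough. We show that the thresholding error is small relative to the signal alone.

### 1.5 Validation of Proposed Approach

We validate the approach by matching lower bounds, and we derive guarantees for the two applications studied in [1]. We report no experiments and do not optimize logarithmic factors.

### 1.6 Key Contributions

We make three contributions.

1. We give a mechanism that is node private on all graphs and publishes $\tilde O(m)$ numbers per user for an $m$-dimensional embedding (Theorem 1).
2. We prove that its relative error is $\tilde O\big(m^{1/4}\Delta^{3/4}/(\sqrt\epsilon\cdot\mathrm{gap})\big)$ on every graph of maximum degree $\Delta$. We also give a gap-free version and a row-wise version (Theorem 2).
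3. We prove that this error is optimal for the top eigenvector, up to logarithmic factors, under both forms of access (Theorem 3).

To our knowledge, these are the first nontrivial worst-case bounds for eigenvectors under node privacy with $\epsilon\le1$.

## 2 Related Work

### 2.1 Differential Privacy

Differential privacy was introduced in [2]. We use the Gaussian composition theorem of [3] and amplification by subsampling [4]. Our two forms of access are joint differential privacy [5] and the billboard model [6]. These have been used for matrix completion [7], where each user owns a row. In a graph each user also owns a column, so the right singular vectors cannot be published accurately.

Our first lower bound uses the fingerprinting method in the form given in [8]. Our second uses mutual information and is related in spirit to the inner product bound of [9].

### 2.2 Differential Privacy in Social Networks

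Node privacy was developed in [14, 15]. Aden-Ali et al. [16] give a general method for removing degree promises. We use a simpler reweighting, similar to the regularization of [23], which suffices for our products.

The closest algorithms are the noisy power method [10, 11] and the aggregation perturbation of [20], from which we take the $\sqrt\Delta$ sensitivity of a neighborhood sum. Part (b) of Theorem 2 is in the spirit of combining the two. Jointly private PageRank embeddings under edge privacy appear in [22].

Hard thresholding is a classical denoising method [24]. Computing spectral projections from linear systems is known from non-private work [25, 26].

## 3 Node Private Publication of Spectral Embeddings by Random Matrix

We first describe the mechanism, then state its guarantees, and then prove them.

Let $G$ be a simple graph on $[n]$ with edge set $E$, adjacency matrix $A$, degrees $d_i$ and friend lists $N(i)$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Fix $0<\epsilon\le1$, $0<\delta,\alpha\le1/2$ and a number $m$ of random projections. For a large absolute constant $C_0$, put
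$$L=\Big\lceil C_0\log_2\frac{nm}{\alpha\epsilon\delta}\Big\rceil,\qquad \kappa=\alpha/L^4 .$$
The notation $\tilde O$ hides powers of $L$. Running time counts real arithmetic operations and random samples.

**Damping.** Let $\mathrm{hind}(G)$ be the largest $j$ such that at least $j$ nodes have degree at least $j$. Given an integer $1\le\Delta\le n$, the curator publishes
$$D=\min\Big\{n,\ \max\Big\{\Delta,\ \Big\lceil \mathrm{hind}(G)+1+\tfrac2\epsilon\ln\tfrac1\delta+\mathrm{Lap}(2/\epsilon)\Big\rceil\Big\}\Big\}.$$
Let $W$ be the diagonal matrix with entries $w_i=\min(1,D/d_i)$, and let $M=WAW$. This matrix is symmetric and nonnegative, with row sums at most $D$. If $G$ has maximum degree at most $\Delta$, then $M=A$, and $D\le\Delta+O(L/\epsilon)$ with probability at least $1-1/n$.

**Products.** For $x\in\mathbb C^n$, let $\mathrm{clip}_\tau x$ have coordinates $x_i\min(1,\tau/|x_i|)$.

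> **Algorithm 1: Multiply$(x,\tau,\sigma)$**
>
> 1. Put $\tau_\ell=2^\ell\tau$. Let $x^0=\mathrm{clip}_{\tau}x$, and let $x^\ell=\mathrm{clip}_{\tau_\ell}x-\mathrm{clip}_{\tau_{\ell-1}}x$ for $1\le\ell\le2L$.
> 2. For each $\ell$, draw $\xi^\ell\in\mathbb C^n$ with independent $\mathcal N(0,1)$ real and imaginary parts.
>    - In *internal mode*, set $y^\ell=Mx^\ell+\sigma\tau_\ell\xi^\ell$.
>    - In *publishing mode*, publish $B^\ell=Wx^\ell+\sigma\tau_\ell D^{-1/2}\xi^\ell$ and set $y^\ell=WAB^\ell$.
> 3. For $\ell\ge1$, set to zero all entries of $y^\ell$ of modulus at most $4L\sigma\tau_\ell$.
> 4. Return $\sum_\ell y^\ell$.

In publishing mode, user $i$ can compute coordinate $i$ of the result from the public values and $N(i)$.

**Schemes.** A *scheme* is a fixed finite sequence of calls. On input $x$, call $j$ submits a query $q_j$ and receives an answer $Mq_j+e_j$, where $e_j$ is the error of the call. Each query, and the final output, is a fixed complex linear combination of $x$ and earlier answers. Call $j$ carries a *size* $\beta_j>0$ and a *tolerance* $\eta_j>0$. The *cost* of the scheme is $\sum_j\eta_j^{-2}$.

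To *execute* a scheme at scale $s$, we answer call $j$ by Multiply$(q_j,\,4L\beta_js,\,\omega\eta_j)$, with $\omega$ as defined below. Calls use internal mode unless stated otherwise. Lemma 5 constructs the two schemes we need, Filter and Factor, from public parameters alone.

> **Algorithm 2: Publish**
>
> 1. Publish $D$. Take public parameters $\mu,\gamma,\Lambda,\nu$, which may depend on $D$, with $2\le2\gamma\le\mu\le\Lambda\le D$ and $0\le\nu\le1$.
> 2. Let $S$ be the total cost of all executions in step 3. Put $\omega=40L\sqrt{DS}/\epsilon$ and $s_t=4(2^{-t}+\nu)$.
> 3. Repeat $m$ times:
>    - Draw $p\sim\mathcal N(0,I_n)$ and set $x_0=p$.
>    - For $0\le t<L$, execute Filter on $x_t$ at scale $s_t$ to obtain $x_{t+1}$.
>    - Execute Factor on $x_L$ at scale $s_L$, with its last call in publishing mode, to obtain $\hat x$.
>    - Append $p/\sqrt m$, $\mathrm{Re}\,x_L/\sqrt m$ and $\mathrm{Re}\,\hat x/\sqrt m$ as columns of $P$, $Z$ and $\widehat Z$ respectively.
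> 4. Let $B$ be everything published. Deliver row $Z_i$ to user $i$.

The output of Factor is the answer to its last call. User $i$ can therefore decode $\widehat Z_i$ from $B$ and $N(i)$ without receiving anything privately. The publication has $O(mL)$ numbers per user.

### 3.1 Theoretical Analysis

#### 3.1.1 Theoretical Guarantee on Differential Privacy

Write $X\approx_{\epsilon,\delta}X'$ if $\Pr(X\in\mathcal E)\le e^\epsilon\Pr(X'\in\mathcal E)+\delta$ for all events $\mathcal E$, and likewise with $X$ and $X'$ exchanged. Write $G\sim_vG'$ if the two graphs differ only in edges at $v$. The subscript $-v$ deletes row $v$.

**Definition 1.** A mechanism with public output $B$ and delivered embedding $Z$ is *$(\epsilon,\delta)$-node private* if
$$(B,Z_{-v})(G)\approx_{\epsilon,\delta}(B,Z_{-v})(G')\qquad\text{whenever }G\sim_vG'.$$
A *decoded embedding* is a matrix whose row $i$ is a function of $i$, $B$ and $N(i)$.

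In particular, $B$ satisfies ordinary node differential privacy. Decoding gives a user nothing beyond $B$ and what they already know.

**Theorem 1.** *Algorithm 2 is $(\epsilon,\delta)$-node private on all graphs.*

#### 3.1.2 Theoretical Guarantee on Eigenvector Approximation

Condition on $D$ and the parameters. Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue greater than $\mu-\gamma$, and suppose that its rank $k$ is at least one. Below, $C$ denotes a large absolute constant.

**Theorem 2.** *Assume $\|M\|\le\Lambda$, which always holds for $\Lambda=D$. There is a function $f:[-\Lambda,\Lambda]\to[0,1]$, depending only on the parameters, with $f(\lambda)=0$ for $\lambda\le\mu-\gamma$ and $f(\lambda)=1$ for $\lambda\ge\mu+\gamma$, such that the following hold with probability at least $1-1/n$ for both $Y=Z$ and $Y=\widehat Z$.*

*(a) If $\nu=0$ and $\alpha\gamma\ge L^Cm^{1/4}D^{3/4}/\sqrt\epsilon$, then*
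$$\|Y-f(M)P\|_F\le\alpha\sqrt k .$$

*(b) If $\nu^2\ge\max_i\Pi_{ii}$ and $\alpha\gamma\ge L^C\sqrt{mD}/\epsilon$, then every row of $Y-f(M)P$ has norm at most $\alpha\nu$.*

*The running time is $\tilde O\big(m(\Lambda/(\alpha\gamma))^2(n+|E|)\big)$.*

The theorem assumes no eigengap. The running time is nearly linear when $m$ and $\Lambda/(\alpha\gamma)$ are polylogarithmic.

When there is a gap, the threshold can be placed inside it privately. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and put $\mathrm{gap}_k=\lambda_k-\max(\lambda_{k+1},0)$.

**Corollary 1.** *Given $k,m,\alpha,\Delta$, there is an $(\epsilon,\delta)$-node private mechanism with the following property. If $G$ has maximum degree at most $\Delta$ and*
$$\mathrm{gap}_k\ge L^C\,\frac{m^{1/4}\Delta^{3/4}}{\alpha\sqrt\epsilon},$$
*then with probability $1-O(1/n)$ both its delivered and its decoded embedding satisfy $\|Y-UU^\top P\|_F\le\alpha\|U\|_F$.*

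With $m=O(\alpha^{-2}\log n)$, the rows of $UU^\top P$ have the same pairwise distances as the rows of $U$ up to a factor $1\pm\alpha$, however large $k$ is.

#### 3.1.3 Theoretical Guarantee of Optimality

**Theorem 3.** *There are constants $c>0$ and $\Delta_0$ such that the following holds. Let $\Delta\ge\Delta_0$, $n\ge\Delta^8$, $\epsilon\le1$, $\delta\le n^{-2}$ and $\Delta^{3/4}/\sqrt\epsilon\le\gamma\le\Delta/4$. Let $z\in\mathbb R^n$ be a delivered or decoded embedding of any $(\epsilon,\delta)$-node private mechanism. Then there is a graph with maximum degree at most $\Delta$, $\mathrm{gap}_1\ge\gamma$ and top unit eigenvector $u$, on which with probability at least $c$,*
$$\min_{t\in\mathbb R}\|tz-u\|\ge c\,\frac{\Delta^{3/4}}{\gamma\sqrt\epsilon}
\qquad\text{and}\qquad
\min_{t\in\mathbb R}\|tz-u\|_\infty\ge c\,\|u\|_\infty\frac{\sqrt\Delta}{\gamma\epsilon}.$$

The first minimum is the sine of the angle between $z$ and $u$. For $k=m=1$, Corollary 1 bounds it by $\alpha/|\langle u,p\rangle|$, where $\langle u,p\rangle\sim\mathcal N(0,1)$. The optimal error is therefore $\tilde\Theta\big(\Delta^{3/4}/(\gamma\sqrt\epsilon)\big)$ throughout this range. The second bound shows that Theorem 2(b) is also tight there.

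#### 3.1.4 Proof of Theorem 1

We need the following composition result.

**Lemma 1** (Bun and Steinke [3]). *Suppose a sequence of random vectors is generated under two hypotheses. Suppose that, given any past, vector $j$ is Gaussian with covariance $\sigma_j^2I$ under both, with means at distance at most $c_j$. Put $\rho=\sum_jc_j^2/(2\sigma_j^2)$. Then for every $\delta'\in(0,1)$ the two sequences are $\big(\rho+2\sqrt{\rho\ln(1/\delta')},\,\delta'\big)$-indistinguishable.*

**Lemma 2.** *Let $G\sim_vG'$ and $D>\mathrm{hind}(G)$. If $\|x\|_\infty,\|x'\|_\infty\le1$ and $x_{-v}=x'_{-v}$, then*
$$\|(Mx-M'x')_{-v}\|\le4\sqrt D,\qquad\|Wx-W'x'\|\le3 .$$
*Moreover, $\|M-M'\|\le4\sqrt D$.*

*Proof.* Let $A_0$ and $d_j^0$ be the adjacency matrix and degrees of $G-v=G'-v$. For $j\ne v$, the weights $w_j$ and $w'_j$ differ only if $d^0_j\ge D$. There are fewer than $D$ such nodes, and each has $|w_j-w'_j|\le D/(d_j^0)^2\le1/D$. Hence $\|Wx-W'x'\|\le2+D^{-1/2}$.

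On the coordinates other than $v$,
$$WA_0W-W'A_0W'=(W-W')A_0W+W'A_0(W-W').$$
Apply this to a vector with entries of modulus at most one. The first term gives fewer than $D$ nonzero entries, each of modulus at most $D/d_j^0\le1$. The second gives a sum of fewer than $D$ vectors, each of norm at most $D/(d_j^0)^{3/2}\le D^{-1/2}$. So this matrix has $\ell_\infty\to\ell_2$ norm at most $2\sqrt D$, and hence spectral norm at most $2\sqrt D$.

Finally, column $v$ of $M$ has norm at most $w_v\sqrt{d_v}\le\sqrt D$. The same bound holds for the symmetric matrix formed by row and column $v$, and likewise for $M'$. The two remaining claims follow. ∎

Since $\mathrm{hind}$ has node sensitivity one, $D$ is $(\epsilon/2,0)$-private. Also $D>\mathrm{hind}(G)$ except with probability $\delta/2$. Fix such a $D$.

Let the *transcript* consist of the vectors $y^\ell_{-v}$ from step 2 of all internal calls, together with all published vectors $B^\ell$. Condition on $P$ and on coordinate $v$ of the noise in all internal calls. These variables have the same law under $G$ and $G'$.

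The answers of publishing calls are never used in queries. So for $i\ne v$, coordinate $i$ of each query is a function of the earlier transcript, and it is the same function for both graphs. The same is true of $Z_i$. By induction, coordinate $v$ of each query is also determined by the earlier transcript, although the function depends on the graph. Whatever its value, level $\ell$ has entries of modulus at most $\tau_\ell$.

Lemma 2 now shows that each level of a call with parameter $\sigma$ contributes at most $8D/\sigma^2$ to $\rho$, in either mode. Therefore
$$\rho\le(2L+1)\,8DS/\omega^2\le\epsilon^2/(64L).$$
By Lemma 1 the transcripts are $(\epsilon/2,\delta/2)$-indistinguishable, and so are the pairs $(B,Z_{-v})$. Averaging over the conditioned variables and over $D$ completes the proof. ∎

#### 3.1.5 Proof of Theorem 2

We analyze one product, construct the schemes, and then follow one column through the algorithm.

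Call a random vector $g$ *Gaussian* if it equals a deterministic complex matrix $\Gamma$ times the vector of all standard real Gaussians drawn by the algorithm. Put $\|g\|_*=\|\Gamma\|$. The root mean square (rms) of $g_i$ is the norm of row $i$ of $\Gamma$, and $|g_i|$ exceeds $L$ times its rms with probability at most $4e^{-L^2/2}$.

The proof refers to $2^{O(L)}$ coordinates of Gaussian vectors, whose coefficient matrices are all fixed in advance. We work on the *good event* that each of them is at most $L$ times its rms in modulus. This event has probability at least $1-1/n$.

In both modes of Algorithm 1, step 2 gives $y^\ell=Mx^\ell+\sigma\tau_\ell\bar\xi^\ell$, where $\bar\xi^\ell$ is $\xi^\ell$ or $D^{-1/2}WA\xi^\ell$. Since $w_i^2d_i\le D$, every coordinate of $\bar\xi^\ell$ has rms at most $\sqrt2$.

**Lemma 3.** *Suppose $x=g+h$, with $\|g\|_\infty\le\tau/2$ and $\|x\|_\infty\le4^L\tau$. On the good event,*
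$$\mathrm{Multiply}(x,\tau,\sigma)=Mx+\sigma\tau\bar\xi^0+b,\qquad\|b\|^2\le128L^2\sigma D\|h\|^2 .$$

*Proof.* The levels sum to $x$. Fix $\ell\ge1$ and a coordinate $i$. Put $a=(Mx^\ell)_i$ and $\theta=2L\sigma\tau_\ell$. The noise has modulus at most $\theta$, and the threshold is $2\theta$.

If the entry is kept, then $|a|>\theta$ and the error is at most $\theta$. If it is set to zero, the error is $|a|\le3\theta$. In both cases the squared error is at most $3\theta|a|$. The error $b^\ell$ of level $\ell$ thus satisfies
$$\|b^\ell\|^2\le3\theta\|Mx^\ell\|_1\le6L\sigma D\,\tau_\ell\|x^\ell\|_1 .$$

We have $|x_i^\ell|\le\tau_{\ell-1}$. If $x^\ell_i\neq0$, then $|x_i|>\tau_{\ell-1}$, and so $|h_i|>\tau_{\ell-1}/2$. Summing a geometric series gives $\sum_{\ell\ge1}\tau_\ell|x_i^\ell|\le\frac{32}3|h_i|^2$. Hence $\sum_\ell\|b^\ell\|^2\le64L\sigma D\|h\|^2$. Apply Cauchy–Schwarz over the $2L$ levels. ∎

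A *run* of a scheme is specified by its input and its errors. Since the coefficients of a scheme are scalars, the input and errors may be matrices with $n$ rows. A run is *admissible at scale $s$* if $\|x\|\le s$ and $\|e_j\|\le\eta_j\beta_js$ for all $j$. A scheme *computes $\phi$ within $\kappa$* if every admissible run satisfies
$$\|q_j\|\le\beta_js\ \text{ for all }j,\qquad\|\text{output}-\phi(M)x\|\le\kappa s .$$
The bound on $q_j$ needs only the earlier errors to be admissible, because later errors do not affect $q_j$. Using a scheme as a subroutine at scale $cs$ multiplies its sizes by $c$ and leaves its cost unchanged.

The next lemma shows that the cost of a linear solve does not depend on its condition number.

**Lemma 4.** *Assume $\|M\|\le\Lambda$. Let $H=\pm\mathrm i(M-\mu_0I)$ with $0\le\mu_0\le\Lambda$, and put $R_a=a(aI+H)^{-1}$ for $a>0$. For $0<\theta\le1/128$ there is a scheme $\mathrm{Solve}(a,\theta)$ of cost $O\big(\log(1/\theta)/(\theta a)^2\big)$ with the following property. In every admissible run at scale $s$, the queries obey $\|q_j\|\le\beta_js$ and the output is $R_a(x-r)$ with $\|r\|\le\theta s$.*

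*Proof.* Since $H$ is skew-Hermitian, $\|R_a\|\le1$. For a candidate output $y$, the residual is $r=x-y-Hy/a$. If $\theta a\ge2\Lambda$, return $x$.

Otherwise start from $y_0=0$ and put $\varrho_j=(31/32)^j$. While $\varrho_j>\theta$, do the following.

1. Query $y_j$ with size $2$ and tolerance $\theta a/128$. Use the answer to form an estimate $\tilde r_j$ of the residual $r_j$ of $y_j$.
2. Apply $\mathrm{Solve}(16a,1/128)$ to $\tilde r_j$ at scale $2\varrho_js$. Add $1/16$ of its output to $y_j$ to obtain $y_{j+1}$.

Return the last iterate. We prove $\|r_j\|\le\varrho_js$ by induction on the recursion depth and on $j$.

Given this bound, $\|y_j\|=\|R_a(x-r_j)\|\le2s$, as required. Also $\|\tilde r_j-r_j\|\le\theta s/64\le\varrho_js/64$. The inner run is therefore admissible, and it returns $R_{16a}(r_j+e)$ with $\|e\|\le\varrho_js/32$. With $T=(aI+H)(16aI+H)^{-1}$ we have
$$r_{j+1}=(I-T)r_j-Te,\qquad\|T\|\le1,\qquad\|I-T\|\le15/16 .$$
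Thus $\|r_{j+1}\|\le\varrho_{j+1}s$.

The outer loop has $O(\log(1/\theta))$ steps. Each inner loop has at most $\lceil32\ln128\rceil=156$ steps. Tolerances at depth $t$ are at least $16^t\theta a/128$. The total cost is at most
$$O\big(\log(1/\theta)/(\theta a)^2\big)\sum_{t\ge0}(156/256)^t .\qquad∎$$

**Lemma 5.** *There are schemes Filter and Factor, depending only on $\mu,\gamma,\Lambda,\kappa$, with cost $\tilde O((\alpha\gamma)^{-2})$ and all tolerances at most $\Lambda$, such that the following hold whenever $\|M\|\le\Lambda$.*

*(i) Filter computes within $\kappa$ a function $\phi:[-\Lambda,\Lambda]\to[0,1]$ with $\phi(\lambda)\le1/8$ for $\lambda\le\mu-\gamma$ and $\phi(\lambda)\ge1-\kappa$ for $\lambda\ge\mu+\gamma$.*

*(ii) Factor computes within $\kappa$ a function $\psi$ with $|\psi|\le2$ and with $|\psi(\lambda)-1|\le\kappa$ for $\lambda\ge\gamma$. Its output is the answer to its last call.*

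*Proof.* (i) Let $K=\lceil\log_2(1/\kappa)\rceil$, $\zeta=1/(12K)$ and $a_j=\zeta\gamma e^{j\zeta}$. Let $J=O(L^2)$ be the least index with $a_J\ge2\Lambda/\zeta$. Define the odd function
$$F(t)=\frac{2\zeta}\pi\sum_{j=0}^{J-1}\frac{a_jt}{a_j^2+t^2}.$$
For $t>0$ this is a Riemann sum with step $\zeta$ for $u\mapsto\pi^{-1}\mathrm{sech}(u-\ln t)$, which has total variation $2/\pi$. So $F(t)$ is within $2\zeta/\pi$ of $\frac2\pi\big[\arctan(a_J/t)-\arctan(a_0/t)\big]$. It follows that $|F|\le1+\zeta$ everywhere and that $F\ge1-2\zeta$ on $[\gamma,2\Lambda]$.

Put
$$\chi(\lambda)=\tfrac12\Big(1-\frac{F(\lambda-\mu)}{1+\zeta}\Big)\in[0,1].$$
On $[-\Lambda,\Lambda]$, this is at most $1/(8K)$ for $\lambda\ge\mu+\gamma$ and at least $1-1/(8K)$ for $\lambda\le\mu-\gamma$. So $\phi=1-\chi^K$ has the required values.

The identity
$$\frac{at}{a^2+t^2}=\frac1{2\mathrm i}\Big(\frac a{a-\mathrm it}-\frac a{a+\mathrm it}\Big)$$
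writes $\chi(M)$ as a combination of $I$ and $2J$ matrices $R_{a_j}$, with $\mu_0=\mu$ and coefficients of modulus at most one. Apply this combination $K$ times, using $\mathrm{Solve}(a_j,\kappa/(4KJ))$ at scale $2s$, and subtract the result from $x$. Each application has error at most $\kappa s/K$. Since $\|\chi(M)\|\le1$, all iterates have norm at most $2s$ and the total error is at most $\kappa s$. Lemma 4 gives the cost.

(ii) Let $K=\lceil2\log_2(1/\kappa)\rceil$, $H=\mathrm iM$ and $\psi(\lambda)=1-(\gamma/(\gamma+\mathrm i\lambda))^K$. This function has the required values.

Starting from $y_0=x$, apply $\mathrm{Solve}(\gamma,\kappa/(8K))$ at scale $2s$ a total of $K$ times. This gives $y_j=R_\gamma(y_{j-1}-r_j)$ with $\|r_j\|\le\kappa s/(4K)$ and $\|y_j\|\le2s$. Put $y=(\mathrm i/\gamma)\sum_{j=1}^Ky_j$. Telescoping gives
$$My=x-y_K-\sum_jr_j ,$$
which is within $\kappa s/2$ of $\psi(M)x$. The last call queries $y$ with size $2K/\gamma$ and tolerance $\kappa\gamma/(4K)$. It adds error at most $\kappa s/2$. ∎

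Since all tolerances are at most $\Lambda$, the number of calls is at most $\Lambda^2S=\tilde O(m(\Lambda/(\alpha\gamma))^2)$. This gives the running time.

Lemma 5 also gives $\omega=\tilde O\big(\sqrt{mD}/(\epsilon\alpha\gamma)\big)$ and $\eta_j\ge\alpha\gamma/L^{O(1)}$. The hypothesis of (b) therefore implies
$$\omega\le1/(6L).\tag{1}$$
The hypothesis of (a) implies
$$128L^2\omega D\le\eta_j\quad\text{for all }j.\tag{2}$$
It also implies (1), because $\alpha\gamma\ge(\alpha\gamma)^2/D\ge L^{2C}\sqrt{mD}/\epsilon$.

Call a Gaussian vector $g$ *$s$-flat* if, for every function $F$, each coordinate of $F(M)g$ has rms at most $s\|F(M)\|$. Every $g$ is $\|g\|_*$-flat. Since $\Pi$ commutes with $F(M)$, the vector $\Pi g$ is $\|g\|_*\max_i\sqrt{\Pi_{ii}}$-flat. Flatness is subadditive.

**Lemma 6.** *Let a scheme compute some function within $\kappa$, and let $\Phi(M)x$ be its output when all errors vanish. Execute it at scale $s\ge2^{-L}$ on $x=g+h$, where $g$ is $s$-flat and $h$ is any random vector. Assume (1). Assume also that either $h=0$, or (2) holds and $\|h\|\le2^L$. Then on the good event the output is*
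$$\Phi(M)x+\tilde g+b,\qquad\|b\|\le\kappa\|h\| ,$$
*where $\tilde g$ is Gaussian, depends only on the noise of this execution, and has $\|\tilde g\|_*\le\kappa s$.*

*If the output is the last answer and that call uses publishing mode, the same holds with the bound on $\|\tilde g\|_*$ replaced by the bound $2\kappa s$ on the rms of each coordinate.*

*Proof.* Write the error of call $j$ as $e_j'+b_j$, where $e'_j=4L\omega\eta_j\beta_js\,\bar\xi^0$ is its level-zero noise. By linearity, the execution is the sum of three runs:

1. input $g$ and no errors;
2. input $0$ and errors $e_j'$;
3. input $h$ and errors $b_j$.

In the first run, query $j$ is $F_j(M)g$ for a polynomial $F_j$. Running the scheme on input $I$ shows that $\|F_j(M)\|\le\beta_j$. So the coordinates of this query have rms at most $\beta_js$.

View the second run as a run on coefficient matrices. By (1), $\|e'_j\|_*=4\sqrt2L\omega\eta_j\beta_js\le\eta_j\beta_js$, so it is admissible at scale $s$. Its queries have $\|\cdot\|_*\le\beta_js$, and its output $\tilde g$ has $\|\tilde g\|_*\le\kappa s$.

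If the last call is a publishing call, apply this argument with its error omitted. That error affects no query, and its coordinates have rms at most $\eta_j\beta_js\le\kappa s$. The last inequality follows by considering admissible runs with input $0$ and only a last error.

On the good event, the first two runs thus contribute at most $2L\beta_js=\tau/2$ to each coordinate of query $j$. We now show by induction that the third run is admissible at scale $\|h\|$. If its earlier errors are admissible, its query $j$ has norm at most $\beta_j\|h\|$. Since $s\ge2^{-L}$ and $\|h\|\le2^L$, the actual query has entries of modulus at most $4^L\tau$. Lemma 3 gives
$$\|b_j\|^2\le128L^2\omega\eta_jD\beta_j^2\|h\|^2\le(\eta_j\beta_j\|h\|)^2 .$$

Finally, the third run outputs $\Phi(M)h+b$, where $b$ is the output on input $0$ with errors $b_j$. That run is admissible at scale $\|h\|$, so $\|b\|\le\kappa\|h\|$. ∎

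We now follow one column. Let $\Phi$ and $\Psi$ be the polynomials that Filter and Factor apply when all errors vanish. On the spectrum of $M$ they are within $\kappa$ of $\phi$ and $\psi$. With $\Pi^\perp=I-\Pi$, this gives $\|\Phi(M)\|\le1+\kappa$ and $\|\Phi(M)\Pi^\perp\|\le1/4$.

Let $\tilde g_t$ be the Gaussian vector of Lemma 6 for the execution of Filter on $x_t$. Define
$$g_0=p,\qquad g_{t+1}=\Phi(M)g_t+\tilde g_t,\qquad r_t=x_t-g_t .$$
We have $\|\tilde g_t\|_*\le4\kappa(2^{-t}+\nu)$ and $\kappa L\le1/100$. Induction gives, for $t\le L$,
$$\|g_t\|_*\le2,\qquad\|\Pi^\perp g_t\|_*\le2^{-t}+\nu .$$

In case (b), $g_t$ is $(3\nu+2^{-t})$-flat, and hence $s_t$-flat. Lemma 6 with $h=0$ shows inductively that $r_t=0$.

In case (a), apply Lemma 6 with $g=\Pi^\perp g_t$ and $h=\Pi g_t+r_t$. On the good event $\|\Pi g_t\|\le2L\sqrt k$, so
$$\|r_{t+1}\|\le(1+2\kappa)\|r_t\|+2\kappa L\sqrt k .$$
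By induction, $\|r_t\|\le3\kappa L^2\sqrt k$ and $\|h\|\le3L\sqrt k\le2^L$ for all $t\le L$.

Define $f=\phi^L$ on $(\mu-\gamma,\mu+\gamma)$, and let $f$ be $0$ or $1$ elsewhere as in the theorem. Put
$$e=g_L-f(M)p=(\Phi^L-f)(M)\,p+\sum_{t<L}\Phi(M)^{L-1-t}\tilde g_t .$$
At eigenvalues above $\mu-\gamma$ we have $|\Phi^L-f|=O(\kappa L)$. At the others we have $|\Phi|\le1/4$ and $f=0$. Since $2^{-L}\le\kappa$, it follows that $\|\Pi e\|_*=O(\kappa L)$ and $\|\Pi^\perp e\|_*=O(\kappa s_L)$.

Apply Lemma 6 once more, to Factor, with the same splitting of $x_L$. We obtain
$$x_L-f(M)p=[e]+[r_L],$$
$$\hat x-f(M)p=\big[(\Psi(M)-I)f(M)p+\Psi(M)e+\tilde g\big]+\big[\Psi(M)r_L+b\big].$$
Here $\|\Psi(M)\|\le3$. Also $|\Psi-1|\le2\kappa$ at every eigenvalue where $f\ne0$, because $\mu-\gamma\ge\gamma$.

In both lines the first bracket is Gaussian, and its coordinate $i$ has rms $O\big(\kappa(L\sqrt{\Pi_{ii}}+s_L)\big)$. The second bracket has norm $O(\kappa L^2\sqrt k)$ in case (a), and it vanishes in case (b).

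In case (a), $s_L\le n^{-1/2}$, so on the good event the error has norm $O(\kappa L^2\sqrt k)\le\alpha\sqrt k$. In case (b), $\nu\ge n^{-1/2}\ge2^{-L}$, so each coordinate of the error is $O(\kappa L^2\nu)\le\alpha\nu$. Take real parts, divide by $\sqrt m$, and sum squares over the $m$ columns. This proves Theorem 2. ∎

*Proof of Corollary 1.* After $D$, publish the eigenvalues $\lambda_1,\lambda_k,\lambda_{k+1}$ of $M$ with independent $\mathrm{Lap}(12\sqrt D/\epsilon)$ noise. By Lemma 2 and Weyl's inequality, this costs a further $\epsilon$ on the event $D>\mathrm{hind}(G)$ used in Theorem 1. Halving $\epsilon$ throughout restores the budget.

Let $a=\hat\lambda_k$ and $b=\max(\hat\lambda_{k+1},0)$. Run Algorithm 2 with
$$\mu=(a+b)/2,\qquad\gamma=(a-b)/4,\qquad\Lambda=\min(D,2\hat\lambda_1),\qquad\nu=0,$$
and output zeros if these parameters are invalid.

Under the hypothesis, $M=A$, and $\mathrm{gap}_k\le\Delta$ forces $1/\epsilon\le\sqrt\Delta/L^{2C}$. With probability $1-O(1/n)$, we therefore have $D\le2\Delta$, and all three estimates are accurate to $\mathrm{gap}_k/10$. Then $\gamma\ge\mathrm{gap}_k/5$, $\lambda_1\le\Lambda\le3\lambda_1$, and $\lambda_{k+1}\le\mu-\gamma<\mu+\gamma\le\lambda_k$. So $f(A)=UU^\top$, and Theorem 2(a) applies. ∎

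#### 3.1.6 Proof of Theorem 3

Notation in this subsection is local. Let $c_1>0$ be a small constant, and take $\Delta_0$ large in terms of $c_1$. Put
$$q=\lfloor\Delta/2\rfloor,\qquad r=\lfloor c_1\sqrt\Delta/\epsilon\rfloor ,$$
so that $r\Delta\le c_1\gamma^2$. Let $s$ be the least multiple of $r$ with $sq\ge2\gamma^2$. Then $sq\le3\gamma^2$ and $s\le q$.

**The instances.** An *instance* is a graph of the following form.

- There are $s$ *core* nodes, each joined to all of $q$ *anchor* nodes.
- The core is divided into groups of size $r$. Each group has $q$ pairs of *probe* nodes. Each member of the group is joined to exactly one probe of each pair.
- A probe may also have leaves attached, up to total degree $\Delta$.
- All other nodes are isolated.

The maximum degree is at most $\Delta$. The core and anchors form a complete bipartite graph with top eigenvalue $\sqrt{sq}$ and second eigenvalue $0$. The remaining edges have spectral norm at most $\sqrt{rq}+\sqrt\Delta\le\gamma/100$. Hence $\lambda:=\lambda_1\in[\gamma,2\gamma]$ and $\mathrm{gap}_1\ge\gamma$. By the Davis–Kahan theorem, the nonnegative top eigenvector $u$ has squared mass at least $1/4$ on the core.

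Let $a$ be $1/\lambda$ times the sum of $u$ over the anchors, and let $\bar a$ be the largest entry of $u$ on the core. A probe $i$ with $\ell$ leaves satisfies
$$(\lambda-\ell/\lambda)\,u_i=\sum_{v\in N(i),\ v\text{ in the core}}u_v .$$
Since $\ell/\lambda^2\le c_1$, this gives $u_i\le1.01r\bar a/\lambda$. Each core node then satisfies $a\le u_v\le a+1.01qr\bar a/\lambda^2$. So $\bar a\le1.01a$ and $a=\Theta(s^{-1/2})$. A probe with $j$ core neighbors therefore has
$$ja/\lambda\le u_i\le1.03\,ja/\lambda .$$
All anchors have the same entry, which is at most $q^{-1/2}\le s^{-1/2}$. Since $r\le\lambda$, we conclude that $\|u\|_\infty=O(a)$.

Call a pair of probes *misordered* if one member $i$ has at least $3r/4$ core neighbors, yet $|z_i|\le|z_{i'}|$ for its partner $i'$. In that case $u_i-u_{i'}\ge0.4ra/\lambda$. For every $t$, one of the two corresponding coordinates of $tz-u$ then has modulus at least $0.2ra/\lambda$.

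There are $sq/r$ pairs. If at least a $1/50$ fraction are misordered, then for every $t$,
$$\|tz-u\|^2=\Omega(qr/\gamma^2),\qquad\|tz-u\|_\infty=\Omega(\|u\|_\infty r/\gamma).$$
These are the claimed bounds. It suffices to find a random instance on which the expected fraction of misordered pairs is at least $1/25$. Some fixed instance then has a fraction of at least $1/50$ with probability at least $1/50$.

**Delivered embeddings.** Attach no leaves. Independently for each group, draw $p$ uniformly from $[-1,1]^q$. For each member $v$, draw independent signs $X_{vj}$ with mean $p_j$. Join $v$ to the first probe of pair $j$ if $X_{vj}=1$, and to the second otherwise.

Fix a group. Let $b_j=1$ if the first probe of pair $j$ has the strictly larger value of $|z|$, and let $b_j=-1$ otherwise. For every core node $v$, the vector $b$ is a function of $z_{-v}$. It is thus $(\epsilon,\delta)$-private with respect to $X_v$.

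Put $F_j(x)=\mathbb E[b_j\mid p_j=x]$. Differentiating the product measure gives
$$\mathbb E\Big[b_j\sum_v(X_{vj}-x)\,\Big|\,p_j=x\Big]=(1-x^2)F_j'(x).$$
Integration by parts gives the fingerprinting identity
$$\sum_v\mathbb E\langle b,X_v-p\rangle=2\,\mathbb E\langle b,p\rangle .$$

Let $T=\langle b,X_v-p\rangle$. Let $T'=\langle b',X_v-p\rangle$, where $b'$ is computed after replacing $X_v$ by an independent copy given $p$. Then $T\approx_{\epsilon,\delta}T'$, both are bounded by $2q$ in modulus, $\mathbb ET'=0$, and $\mathbb ET'^2\le q$. Integrating the tail inequalities for the positive and negative parts gives
$$\mathbb ET\le\tfrac12(e^\epsilon-e^{-\epsilon})\sqrt q+4q\delta\le2\epsilon\sqrt q+4q\delta .$$
By the choice of $r$, it follows that $\mathbb E\langle b,p\rangle\le q/50$.

Let $\bar X_j$ be the mean of $X_{vj}$ over the group. Since $\mathbb E|\bar X_j-p_j|\le r^{-1/2}\le1/50$, we get $\mathbb E\langle b,\bar X\rangle\le q/25$.

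Put $\varphi(x)=|x|$ for $|x|\ge1/2$, and $\varphi(x)=-|x|$ otherwise. Then
$$b_j\bar X_j\ge\varphi(\bar X_j)-2\cdot\mathbf 1[\text{pair }j\text{ is misordered}].$$
As $r\to\infty$, $\mathbb E\varphi(\bar X_j)$ tends to $\mathbb E\varphi(p_j)=1/4$. So it is at least $1/5$ when $\Delta_0$ is large. The expected fraction of misordered pairs is then at least $(1/5-1/25)/2>1/25$.

**Decoded embeddings.** A probe now sees its own edges, so we hide its core neighbors among leaves. We use the following result.

**Lemma 7** (Subsampling [4]). *Suppose an algorithm is $(\epsilon_0,\delta_0)$-private with respect to replacing one record. Applying it to a uniformly random $r$-subset of $\Delta$ records is $(\epsilon',\delta_0r/\Delta)$-private, where $e^{\epsilon'}-1=(r/\Delta)(e^{\epsilon_0}-1)$.*

Fix the anchors, the probes, and a disjoint pool of $N=\lceil n/2\rceil$ nodes. All draws below are independent and uniform from the pool. First draw the $s$ core nodes. In each pair, a fair coin selects a *true* probe. Its friend list consists of the $r$ draws of its group and $\Delta-r$ fresh draws. The other probe receives $\Delta$ fresh draws.

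There are at most $\Delta^3$ draws. With probability at least $1-\Delta^{-2}$ they are distinct, and the graph is then an instance.

Fix a pair. Let $\mathcal F$ be the event that the value of $|z|$ at the true probe is at most that at its partner. Let $B^-$ be the publication for the graph in which the edges of these two probes are deleted. Let $\mathcal F^-$ be the same event when the two probes decode from $B^-$ with their original lists. The two graphs differ at two nodes, so conditioning on all draws and coins gives
$$\Pr(\mathcal F)\ge e^{-2}\big(\Pr(\mathcal F^-)-4\delta\big).\tag{3}$$

We may generate the true probe's list as $\Delta$ independent draws $Y=(Y_1,\dots,Y_\Delta)$, and take the group to be a random $r$-subset of these draws. Then $B^-$ depends on $Y$ only through that subset. Replacing one member of the subset changes edges at two nodes. By Lemma 7, the map $Y\mapsto B^-$ is $(\epsilon',4\delta)$-private, with
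$$e^{\epsilon'}-1\le7\epsilon r/\Delta\le7c_1/\sqrt\Delta .$$

Fix $Y_{-i}$. Let $Q_y$ be the law of $B^-$ given $Y_i=y$, and let $\bar Q$ be the average of these laws. The density $R=dQ_y/d\bar Q$ lies in $[0,N]$. Let $R_0$ be its truncation to $[e^{-\epsilon'},e^{\epsilon'}]$. Since $Q_y\approx_{\epsilon',4\delta}\bar Q$, we have $\mathbb E_{\bar Q}|R-R_0|\le8\delta$. Therefore
$$\mathrm{KL}(Q_y\|\bar Q)\le\mathbb E_{\bar Q}(R-1)^2\le2(e^{\epsilon'}-1)^2+16N\delta .$$
The $Y_i$ are independent, so
$$I(Y;B^-)\le\sum_iI(Y_i;B^-\mid Y_{-i})\le98c_1^2+16\Delta/n\le1/50 .$$

By Pinsker's inequality, the law of $(Y,B^-)$ is within total variation distance $1/10$ of the product of its marginals. The pair's coin and its other list are independent of $(Y,B^-)$. Under the product law, the two lists are independent, identically distributed and independent of $B^-$. The inputs of the two decoders are then jointly independent of the coin, and $\mathcal F^-$ has probability at least $1/2$.

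Thus $\Pr(\mathcal F^-)\ge2/5$, and (3) gives $\Pr(\mathcal F)\ge1/20$. After removing the event of a repeated draw, the expected fraction of misordered pairs is still at least $1/25$. ∎

## 4 Applications

We return to the two tasks considered in [1]. In this section we assume the hypothesis of Corollary 1 with $m=\lceil C\alpha^{-2}\ln n\rceil$. The required eigengap is then $\tilde O\big(\Delta^{3/4}/(\alpha^{3/2}\sqrt\epsilon)\big)$ for every $k$. By the Johnson–Lindenstrauss lemma [27], multiplication by $P$ preserves the norms of any $n^2$ fixed vectors up to a factor $1\pm\alpha$, with probability at least $1-1/n$.

### 4.1 Spectral Clustering

For a partition $\mathcal C$ of the users, let $\mathrm{cost}_X(\mathcal C)$ be the square root of its $k$-means objective on the rows of $X$.

**Corollary 2.** *With probability $1-O(1/n)$, for both embeddings $Y$ and simultaneously for all partitions $\mathcal C$,*
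$$|\mathrm{cost}_Y(\mathcal C)-\mathrm{cost}_U(\mathcal C)|\le2\alpha\|U\|_F .$$

*Proof.* The objective is a nonnegative combination of squared distances between rows. Replacing $U$ by $UU^\top P$ therefore changes the cost by at most $\alpha\,\mathrm{cost}_U(\mathcal C)\le\alpha\|U\|_F$. The cost is $1$-Lipschitz in the Frobenius norm, so Corollary 1 finishes the proof. ∎

The delivered embedding can also serve outside analysts.

**Corollary 3.** *If an algorithm $\mathcal T$ is $(\epsilon_0,\delta_0)$-private with respect to replacing one row, then $\mathcal T(Z)$ satisfies ordinary $(\epsilon+\epsilon_0,\ \delta+e^\epsilon\delta_0)$-node differential privacy.*

*Proof.* Fix $G\sim_vG'$ and an output event. Let $F(y)$ and $F'(y)$ be its conditional probabilities given $Z_{-v}=y$ under the two graphs. Both are averages over row $v$, so $F\le e^{\epsilon_0}F'+\delta_0$. Node privacy gives $\mathbb E_GF\le e^\epsilon\,\mathbb E_{G'}F+\delta$. Combine the two inequalities. ∎

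The curator may therefore run any private clustering or synthetic data algorithm for tables on $Z$ and publish the result. The error of that algorithm is incurred in addition to ours.

### 4.2 Influential Node Analysis

The principal component centrality $c_i$ used in [1] is the norm of row $i$ of $AU$.

**Corollary 4.** *There is an $(\epsilon,\delta)$-node private publication from which each user $i$ decodes a score $\hat c_i$ such that, with probability $1-O(1/n)$,*
$$\|\hat c-c\|\le4\alpha\,\frac{\lambda_1}{\lambda_k}\,\|c\| .$$

*Proof.* Replace Factor by a single publishing call with query $x/\Lambda$, size $1/\Lambda$ and tolerance $\kappa\Lambda$. This scheme computes $\lambda\mapsto\lambda/\Lambda$ within $\kappa$ and obeys the cost bound of Lemma 5. The last step of the proof of Theorem 2 now gives $\|\widehat Z-AUU^\top P/\Lambda\|_F\le\alpha\sqrt k$.

Put $\hat c_i=\Lambda\|\widehat Z_i\|$. Row $i$ of $AUU^\top P$ has norm $(1\pm\alpha)c_i$, so $\|\hat c-c\|\le\alpha\|c\|+\alpha\Lambda\sqrt k$. Finally, $\Lambda\le3\lambda_1$ and $\|c\|\ge\lambda_k\sqrt k$. ∎

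## 5 Conclusion

A filtered random projection lets the users of a social network learn their own spectral coordinates while each of them keeps node privacy. On worst-case graphs of maximum degree $\Delta$, the required eigengap is $\tilde\Theta(\Delta^{3/4}/\sqrt\epsilon)$, whether the coordinates are delivered or decoded from a public matrix. For constant $\epsilon$, this is polynomially larger than the gap $\sqrt\Delta$ that makes the eigenvectors stable, and polynomially smaller than the trivial bound $\Delta$.

Our lower bounds concern the top eigenvector of sparse graphs with $n\ge\Delta^8$. We do not know whether the factor $m^{1/4}$ is necessary when a full basis of a large eigenspace is wanted, or what the threshold is under pure differential privacy.

## References

[1] F. Ahmed, R. Jin, A. X. Liu. A random matrix approach to differential privacy and structure preserved social network graph publishing. arXiv:1307.0475, 2013.

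[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[4] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.

[5] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS, 2014.

[6] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.

[7] P. Jain, O. Thakkar, A. Thakurta. Differentially private matrix completion revisited. ICML, 2018.

[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[9] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

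[10] M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. STOC, 2013.

[11] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NIPS, 2014.

[12] T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. 2025.

[13] C. Fan, J. Liu, P. Peng, H. Xu, Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

[14] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.

[15] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS, 2013.

[16] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[17] O. Klopp, I. Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.

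[18] L. Marchis, E. D'souza, T. Flídr, P.-L. Loh. Node-private community estimation in stochastic block models: tractable algorithms and lower bounds. arXiv:2605.15943, 2026.

[19] L. Marchis, O. Klopp, P.-L. Loh, I. Zadik. Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441, 2026.

[20] S. Sajadmanesh, A. S. Shamsabadi, A. Bellet, D. Gatica-Perez. GAP: differentially private graph neural networks with aggregation perturbation. USENIX Security, 2023.

[21] Z. Xiang, T. Wang, D. Wang. Preserving node-level privacy in graph neural networks. IEEE S&P, 2024.

[22] A. Epasto, V. Mirrokni, B. Perozzi, A. Tsitsulin, P. Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. NeurIPS, 2022.

[23] C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. Random Structures & Algorithms, 2017.

[24] D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 1994.

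[25] R. Frostig, C. Musco, C. Musco, A. Sidford. Principal component projection without principal component analysis. ICML, 2016.

[26] Y. Jin, A. Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. NeurIPS, 2019.

[27] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.
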